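# RESOLVENTS OF SEPARABLE MONOTONE OPERATORS FROM POLYLOGARITHMICALLY MANY OPERATOR VALUES, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In response to a question of Chidume, Adamu et al. (Fixed Point Theory 26, 323–342, 2025) proposed a resolvent-free alternative to the forward-backward algorithm. In all their examples, the operator $F$ whose resolvent is avoided is *separable*: it acts coordinatewise in some orthonormal representation. We determine, up to logarithmic factors, what resolvent-free methods can achieve for such operators when the representation is unknown.

If $F$ is separable, maximal monotone, and defined and bounded by $M$ on the ball of radius $69M$ about $b$, then fixed linear combinations of at most $(n+6)^4$ values of $F$ give $(I+F)^{-1}b$ to within $2^{-n}M$. No continuity, error bound or restriction on the dimension is needed. If $F$ has bounded range, $O(n)$ values suffice, and this is optimal among deterministic methods in infinite dimensions. By contrast, the iteration of Adamu et al. has worst-case error at least $1/(12N)$ after $N$ steps on scalar LASSO problems, for every schedule with $0<\alpha_k\le1$ and $0\le\alpha_k\theta_k<3/4$.

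Given bounds on the data, we obtain a strongly convergent resolvent-free method for the sum of a monotone Lipschitz operator and a bounded separable one. Its residual after $N$ evaluations is $O(N^{-1}\log^5N)$. For the corresponding convex minimization problem we obtain the rate $O(N^{-2}\log^8N)$. Both powers of $N$ are optimal for deterministic methods.

**Key Words and Phrases:** Monotone inclusion, resolvent-free method, superposition operator, oracle complexity, LASSO.

**2020 Mathematics Subject Classification:** 47H05, 47H30, 47J25, 90C25, 90C60.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $K:H\to H$ is monotone and Lipschitz, and $F:H\to2^H$ is maximal monotone. We consider the problem

$$\text{find } x\in H \text{ such that } 0\in Kx+Fx. \tag{1.1}$$

The forward-backward algorithm

$$x_{k+1}=J_{\lambda F}(x_k-\lambda Kx_k),\qquad J_{\lambda F}=(I+\lambda F)^{-1}, \tag{1.2}$$

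and its variants (see [3]) call the resolvent of $F$ at every step. Chidume [7] asked whether zeros of monotone operators can be approximated strongly without resolvents; see also [8]. For (1.1), with $F$ bounded on bounded sets, Adamu et al. [1] proposed

$$x_{k+1}=x_k-\alpha_k\big(Kx_k+\chi_k+\theta_k(x_k-u)\big),\qquad \chi_k\in Fx_k, \tag{1.3}$$

a regularized iteration of the type studied by Bruck [5]. It only evaluates the operators and forms linear combinations, with coefficients chosen in advance. No rate is given in [1].

For general $F$, giving up the resolvent is expensive. With $N$ values of a bounded $F$, even one resolvent cannot be computed with worst-case error of smaller order than $N^{-1/2}$. This follows from the examples of Nemirovsky and Yudin [15]; see Remark 3.6. Gradient sliding [12] reduces the number of evaluations of the smooth part of a convex problem, but it still takes order $\varepsilon^{-2}$ subgradients of the nonsmooth part to reach accuracy $\varepsilon$. Subgradient methods with geometric steps or restarts converge linearly under a sharpness condition [11, 19], at a rate that degenerates with the sharpness constant. The recent rates for anchored iterations in [17] and [6] assume, respectively, that $F=0$ and that its resolvent is available.

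The operators $F$ tested in [1] are a multiplication operator on $L_2([0,1])$ and the subdifferential of the $\ell_1$ norm. They have the following property.

**Definition 1.1.** A maximal monotone operator $F$ is *separable* if there are a measure space $(X,\mu)$ and a unitary map $U:H\to L_2(\mu)$ such that, whenever $\chi\in Fx$ and $\chi'\in Fx'$,

$$(Ux-Ux')(t)\,(U\chi-U\chi')(t)\ge0\quad\text{for almost every } t. \tag{1.4}$$

Examples are maximal monotone superposition (Nemytskii) operators, bounded positive self-adjoint operators, and subdifferentials of continuous convex functions $\sum_ih_i(\langle x,e_i\rangle)$, where $\{e_i\}$ is an orthonormal basis.

**Remark 1.2.** If $U$ is known and coordinates can be compared, then $J_F$ can be computed by bisection in each coordinate. A process such as (1.3) can do neither. It applies the same coefficients to every coordinate, although each coordinate has its own nonlinearity, possibly with jumps of all sizes.

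The closest work known to us in this setting is that of Altschuler and Parrilo [2]. They use separability to accelerate gradient descent with random steps on *smooth* strongly convex functions. The nonsmooth setting of [1] raises the following question.

**Question 1.** How fast can a process of the same kind as (1.3) be when $F$ is separable? Can it attain the rates of methods that use the resolvent?

The purpose of this paper is to show that it can, up to logarithmic factors. Theorems 3.1 and 3.2 reduce the cost of one resolvent from order $\varepsilon^{-2}$ to $O(\log^4(1/\varepsilon))$ under a local bound, and to $O(\log(1/\varepsilon))$ under a global bound. Theorem 3.5 shows that the latter cost is optimal for deterministic methods. Theorem 3.7 shows that tuning (1.3), within the parameter range given in the abstract, cannot produce such an improvement. Section 4 applies these results to (1.1) and to convex minimization.

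## 2. Preliminaries

We use the standard properties of resolvents from [3]. The closed ball with centre $x$ and radius $r$ is $B(x,r)$. We say that $F$ is *bounded by $M$ on* $C$ if $\emptyset\ne Fx\subset B(0,M)$ for every $x\in C$. We call $F$ *bounded* if each ball admits such an $M$.

A *linear scheme* with $N$ evaluations is an array of real numbers $h_{ij}$, $1\le j<i\le N+1$. Given $F$ and $b\in H$, it generates

$$x_i=b+\sum_{j<i}h_{ij}\chi_j\quad(1\le i\le N+1),\qquad \chi_i\in Fx_i\quad(1\le i\le N). \tag{2.1}$$

The selections $\chi_i$ are arbitrary and the output is $x_{N+1}$. The *weight* of the scheme is $\max_i\sum_j|h_{ij}|$.

A *scalar problem of size $m$* consists of a monotone set $\Gamma\subset\mathbb R\times[-m,m]$ and a number $z$ with $(z,-z)\in\Gamma$. A scheme has *scalar error* $\varepsilon$ if, for every such problem, the relations

$$\xi_i=\sum_{j<i}h_{ij}\phi_j\quad(i\le N+1),\qquad(\xi_i,\phi_i)\in\Gamma\quad(i\le N)$$

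imply $|\xi_{N+1}-z|\le\varepsilon m$. This is trivial for $m=0$, so we assume $m>0$ when verifying it.

The first lemma reduces our task to scalar problems.

**Lemma 2.1.** *Suppose that a linear scheme has weight at most $W$ and scalar error $\varepsilon$. If $F$ is separable and bounded by $M$ on $B(b,WM)$, then all the points (2.1) lie in that ball, and $\|x_{N+1}-J_Fb\|\le\varepsilon M$.*

*Proof.* The first assertion follows by induction. Identify $H$ with $L_2(\mu)$, and put $m_0=0$ and $m_i=\max_{j\le i}|\chi_j|$, the maximum being pointwise. We show by induction that $\|m_i\|\le M$.

Partition $X$ into measurable sets $X_1,\dots,X_i$ with $m_i=|\chi_j|$ on $X_j$, and let

$$\tilde x=\sum_{j\le i}1_{X_j}x_j,\qquad\tilde\chi=\sum_{j\le i}1_{X_j}\chi_j.$$

By (1.4), $(\tilde x-x)(\tilde\chi-\chi)\ge0$ almost everywhere whenever $\chi\in Fx$. Maximality gives $\tilde\chi\in F\tilde x$. Since $|\tilde x-b|\le Wm_{i-1}$, we have $\tilde x\in B(b,WM)$. Hence $\|m_i\|=\|\tilde\chi\|\le M$.

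Now put $z=J_Fb-b$, so that $-z\in F(b+z)$. Since $x_1=b$, (1.4) gives $z(-z-\chi_1)\ge0$. Thus $|z|\le|\chi_1|\le m_N$ almost everywhere. For almost every $t$, the finite set

$$\{(x_i(t)-b(t),\chi_i(t)):i\le N\}\cup\{(z(t),-z(t))\}$$

therefore defines a scalar problem of size $m_N(t)$. It follows that $|x_{N+1}-J_Fb|\le\varepsilon m_N$ almost everywhere. Taking norms completes the proof. □

Given a scalar problem and a centre $y\in\mathbb R$, define the oscillation

$$\omega(\rho)=\operatorname{diam}\{\phi:(\xi,\phi)\in\Gamma,\ |\xi-y|\le\rho\},\qquad\rho\ge0,$$

with $\operatorname{diam}\emptyset=0$. This function is nondecreasing and at most $2m$.

**Lemma 2.2.** *The following hold for $\rho\ge0$.*

(i) *Let $(\xi,\phi)\in\Gamma$. If $\xi\ne z$, then $\operatorname{sgn}(\xi-z)(\xi+\phi)\ge|\xi-z|$. If $\xi,z\in[y-\rho,y+\rho]$, then $|\phi+z|\le\omega(\rho)$.*

(ii) *Let $(y\pm r,\phi^\pm)\in\Gamma$. If $|r|\le\rho$, then $|\phi^+-\phi^-|\le\omega(\rho)$. If $|r|>\rho$, then $\operatorname{sgn}(r)(\phi^+-\phi^-)\ge\omega(\rho)$.*

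*Proof.* Both upper bounds follow from the definition of $\omega$. For the lower bound in (i), write $\xi+\phi=(\xi-z)+(\phi+z)$ and use $(\xi-z)(\phi+z)\ge0$. For the lower bound in (ii), we may assume $r>\rho$. Then $\phi^-\le\phi^+$, and every value entering the definition of $\omega(\rho)$ lies in $[\phi^-,\phi^+]$. □

The next lemma says that bisection still works with an unknown unit of length, provided that the unit never decreases.

**Lemma 2.3.** *Let $0\le a_0\le\dots\le a_p$, $e\ge0$ and $|w_0-z|\le a_0$. For $0\le k<p$, let $w_{k+1}=w_k-2^{-k-1}d_k$, where*

(a) $|d_k|\le a_{k+1}$;

(b) *$\operatorname{sgn}(w_k-z)\,d_k\ge a_k$ whenever $|w_k-z|>e$.*

*Then $|w_k-z|\le e+2^{-k}a_k$ for $0\le k\le p$.*

*Proof.* We use induction. If $|w_k-z|\le e$, the step follows from (a). Otherwise we may assume $w_k>z+e$, and then

$$-2^{-k-1}a_{k+1}\le w_{k+1}-z\le e+2^{-k}a_k-2^{-k-1}a_k\le e+2^{-k-1}a_{k+1}.\qquad\square$$

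Two known results are needed for the applications.

**Lemma 2.4** ([18], [13]). *Let $T:H\to H$ be nonexpansive with fixed point set $\Omega\ne\emptyset$. Let $\bar x_0=u$ and $\bar x_{k+1}=\frac1{k+2}u+\frac{k+1}{k+2}T\bar x_k$. Then $\bar x_k\to P_\Omega u$ strongly, and $\|\bar x_k-T\bar x_k\|\le2\operatorname{dist}(u,\Omega)/(k+1)$.*

**Lemma 2.5** ([4, Lemma 2.3]). *Let $\Phi=\varphi+h$, where $\varphi,h:H\to\mathbb R$ are continuous and convex and $\nabla\varphi$ is $L$-Lipschitz. If $0<\lambda\le1/L$ and $\bar x=J_{\lambda\partial h}(s-\lambda\nabla\varphi(s))$, then*

$$2\lambda\big(\Phi(\bar x)-\Phi(x)\big)\le\|s-x\|^2-\|\bar x-x\|^2\qquad(x\in H).$$

## 3. Main results

In this section we construct two linear schemes and then prove the lower bounds. For fixed $F$ and $b$, write

$$G(x)=x-b+\chi,\quad\chi\in Fx,\qquad\qquad\Delta(y,r)=\chi^+-\chi^-,\quad\chi^\pm\in F(y\pm r).$$

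Each occurrence of $G$ costs one evaluation and each occurrence of $\Delta$ costs two. The selections may differ between occurrences.

**Theorem 3.1.** *Let $F$ be separable and bounded by $M$ on $B(b,69M)$. Set $y_0=b$. Given $y_j$, put $p=j+6$, $q=2p^2$ and $c_k=16(1+k/p)$, and compute*

$$\begin{cases}
w_0=b-\chi,\quad\chi\in Fy_j,\\
r_{k,0}=5\,G(w_k), & 0\le k<p,\\
r_{k,i+1}=c_{k+1}\,\Delta(y_j,r_{k,i}), & 0\le i<q,\\
w_{k+1}=w_k-2^{-k-5}\,r_{k,q},\\
y_{j+1}=w_p.
\end{cases}\tag{3.1}$$

*Then, for $n\ge1$, the point $y_n$ is the output of a linear scheme with at most $(n+6)^4$ evaluations, all made in $B(b,69M)$, and*

$$\|y_n-J_Fb\|\le2^{-n}M.$$

The idea is as follows. In coordinates where $F$ oscillates little near the solution, the first line of (3.1) already reduces the error. In the other coordinates it may increase the error greatly, but there the recursion for $r_{k,i}$ acts as an amplifier. It preserves the sign of $G(w_k)$ and raises its size to an unknown saturation level. Since $c_k$ increases, these levels do not decrease, and Lemma 2.3 applies.

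*Proof.* One cycle uses $4p^3+p+1\le(p+1)^4-p^4$ evaluations, which gives the count.

Next we bound the sums of the absolute values of the coefficients. For $r_{k,i}$ with $i\ge1$, the sum is at most $2c_p=64$. For $w_k-b$, and hence for $y_j-b$, it is at most $1+64\sum_{k\ge0}2^{-k-5}=5$. For $r_{k,0}$ it is at most $30$. The weight is therefore at most $69$.

By Lemma 2.1, it remains to show that the scalar error is $2^{-n}$. Consider a scalar problem of size $m$, with $b=0$. We have $|y_0-z|\le m$. Assuming

$$|y_j-z|\le\delta:=2^{-j}m,$$

we prove that $|y_{j+1}-z|\le\delta/2$.

Let $\omega$ be the oscillation with centre $y_j$, and define the saturation levels

$$\rho_k=\min\{\rho\ge2\delta:\ c_k\,\omega(\rho)\le\rho\},\qquad0\le k\le p. \tag{3.2}$$

The set in (3.2) contains $64m$, and it contains its infimum because $\omega$ is nondecreasing. Thus

$$2\delta\le\rho_0\le\dots\le\rho_p\le64m.$$

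We apply Lemma 2.3 with $a_k=\rho_k/16$, $d_k=r_{k,q}/16$ and $e=2\delta/5$. Note that $\omega(\rho_k)\le a_k$. In particular, Lemma 2.2(i) gives $|w_0-z|\le\omega(\rho_0)\le a_0$.

First we verify (a) by induction on $k$. If it holds for all smaller indices, then

$$|w_k-z|\le a_0+\sum_{l<k}2^{-l-1}a_{l+1}\le2a_k.$$

Hence $|w_k-y_j|\le\rho_k/8+\delta\le\rho_k$, and Lemma 2.2(i) yields

$$|r_{k,0}|\le5\big(|w_k-z|+\omega(\rho_k)\big)\le15a_k\le\rho_k. \tag{3.3}$$

If $|r_{k,i}|\le\rho_{k+1}$, then Lemma 2.2(ii) gives $|r_{k,i+1}|\le c_{k+1}\omega(\rho_{k+1})\le\rho_{k+1}$. Therefore $|r_{k,q}|\le\rho_{k+1}$, which is (a).

Next we verify (b). Suppose $|w_k-z|>e$, and put

$$\sigma=\operatorname{sgn}(w_k-z),\qquad s_i=\min\{\sigma r_{k,i},\rho_k\}.$$

By Lemma 2.2(i) and (3.3), $s_0=\sigma r_{k,0}>2\delta$. Suppose $s_i>2\delta$ and take $\rho\in[2\delta,s_i)$. The minimality of $\rho_k$ gives $c_k\omega(\rho)>\rho$. So, by Lemma 2.2(ii),

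$$\sigma r_{k,i+1}\ge c_{k+1}\omega(\rho)>\frac{c_{k+1}}{c_k}\rho\ge\Big(1+\frac1{2p}\Big)\rho.$$

Letting $\rho\uparrow s_i$, we obtain

$$s_{i+1}\ge\min\Big\{\Big(1+\frac1{2p}\Big)s_i,\ \rho_k\Big\}>2\delta.$$

Since $(1+\frac1{2p})^{q}\,2\delta\ge2^{p+1}\delta=128m>\rho_k$, it follows that $s_q=\rho_k$. This is (b).

Lemma 2.3 now gives

$$|y_{j+1}-z|\le\frac{2\delta}5+2^{-p}\cdot4m=\frac{2\delta}5+\frac\delta{16}<\frac\delta2.\qquad\square$$

If $F$ has bounded range, one large amplification can replace the inner recursion. Obtaining a threshold by scaling the argument of a bounded monotone function is a familiar device in neural network approximation [9]. Here the limits at infinity, and the speed at which they are approached, are unknown and vary with the coordinate. Lemma 2.3 removes the need to know them.

**Theorem 3.2.** *Let $F$ be separable and bounded by $M$ on $H$. Fix $n\ge1$, put $Q=2^{n+3}$, and compute*

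$$\begin{cases}
w_0=b-\chi,\quad\chi\in Fb,\\
w_{k+1}=w_k-2^{-k-1}\Delta\big(b,\,2^nQ^kG(w_k)\big),&0\le k<n.
\end{cases}\tag{3.4}$$

*This linear scheme uses $3n+1$ evaluations, and $\|w_n-J_Fb\|\le3\cdot2^{-n}M$.*

*Proof.* By Lemma 2.1, it suffices to consider a scalar problem of size $m$, with $b=0$. Let $\omega$ have centre $0$. Put $a_k=\omega(Q^km)$ and $e=2^{-n}m$, and let $d_k$ be the value of $\Delta$ in (3.4).

Lemma 2.2(i) gives $|w_0-z|\le a_0$. Since $a_0\le2m$ and $|d_l|\le2m$ for every $l$, we have $|w_k-z|\le4m$ and $|G(w_k)|\le6m$. Thus $|2^nQ^kG(w_k)|\le Q^{k+1}m$, and Lemma 2.2(ii) gives condition (a) of Lemma 2.3.

If $|w_k-z|>e$, then $\operatorname{sgn}(w_k-z)\,2^nQ^kG(w_k)>Q^km$ by Lemma 2.2(i). Lemma 2.2(ii) then gives (b). Hence $|w_n-z|\le e+2^{-n}a_n\le3\cdot2^{-n}m$. □

For general $M$-Lipschitz convex functions with a minimizer at distance at most $D$, the optimal dimension-free error after $N$ subgradients has order $MD/\sqrt N$ [15]. Separability makes it exponentially small.

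**Corollary 3.3.** *Let $h$ be convex and $M$-Lipschitz on $H$, with $\partial h$ separable and a minimizer in $B(b,D)$, where $M,D>0$. Apply (3.4) to $F=\lambda\partial h$ with $\lambda=2^{n/2}D/(2M)$. After $3n+1$ subgradient evaluations,*

$$h(w_n)-\min h\le3MD\,2^{-n/2}.$$

*Proof.* The point $J_{\lambda\partial h}b$ minimizes $h+\|\cdot-b\|^2/(2\lambda)$, so the value of $h$ there is at most $\min h+D^2/(2\lambda)$. By Theorem 3.2, passing to $w_n$ adds at most $3\cdot2^{-n}\lambda M^2$. □

**Remark 3.4.** Unknown coordinates arise naturally for functions of matrices. Let $f:\mathbb R\to\mathbb R$ be continuous and nondecreasing, and let $Fx=f(x)$ on symmetric matrices. Every point generated by (3.1) is a function of the matrix $b$, so the scalar estimate applies to each eigenvalue. If $|f|\le M$ within distance $69M$ of the spectrum of $b$, then $y_n$ is within $2^{-n}M$, in operator norm, of the solution of $x+f(x)=b$.

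We now show that the order of cost in Theorem 3.2 is optimal, even among adaptive nonlinear methods. A *deterministic method* knows $b$ and chooses each evaluation point, and its output, as an arbitrary function of the values already received.

**Theorem 3.5.** *Let $H$ be infinite dimensional and $\|b\|=2/\sqrt3$. For every deterministic method with $N$ evaluations, there are a separable operator $F$, bounded by $1$ on $H$, and a selection of $F$ for which the output satisfies*

$$\|x_{N+1}-J_Fb\|\ge2^{-N-4}.$$

*Proof.* On $E=L_2([0,1])$, let $F_0=\partial\|\cdot\|_{L_1}$ and $b_0(t)=2t$. Then $\|b_0\|=\|b\|$ and $(J_{F_0}b_0)(t)=(2t-1)_+$. We first show that, for any $\sigma_1,\dots,\sigma_N\in E$ with values in $\{-1,1\}$,

$$\operatorname{dist}\big(J_{F_0}b_0,\ \operatorname{span}\{b_0,\sigma_1,\dots,\sigma_N\}\big)\ge2^{-N-4}. \tag{3.5}$$

An element of the span has the form $cb_0+\psi$, where $\psi$ takes at most $2^N$ values. On the two halves of $[0,1]$, the function $cb_0-J_{F_0}b_0$ is affine, with slopes $2c$ and $2c-2$. Choose a half on which the slope has absolute value at least $1$. On this half, the set where $|cb_0+\psi-J_{F_0}b_0|<2^{-N-3}$ has measure at most $2^N\cdot2^{-N-2}=1/4$. The rest of this half has measure at least $1/4$, which proves (3.5).

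Next we use the resisting-oracle argument of [14, 15]. We construct subspaces $E_i=\operatorname{span}\{b_0,\sigma_1,\dots,\sigma_i\}$ and linear isometries $V_i:E_i\to H$, starting with $V_0b_0=b$. When the method asks for a value at $x_i$, put

$$\sigma_i=\operatorname{sgn}(V_{i-1}^*x_i),\qquad\text{where here }\operatorname{sgn}0:=1.$$

Extend $V_{i-1}$ to $V_i$ so that $V_i(E_i\ominus E_{i-1})$ is orthogonal to $x_1,\dots,x_i$, and answer $V_i\sigma_i$. Once the output is known, extend $V_N$ to an isometry $V:E\to H$ with $V(E\ominus E_N)$ orthogonal to $x_1,\dots,x_{N+1}$. These extensions exist because $H$ is infinite dimensional. By construction,

$$V^*x_i=V_{i-1}^*x_i\in E_{i-1}\qquad(1\le i\le N+1).$$

Let $F=VF_0V^*$. In the decomposition $H=VE\oplus(VE)^\perp$, this is the operator $F_0\oplus0$. It is therefore separable and bounded by $1$, and $V^*J_Fb=J_{F_0}b_0$. All the answers agree with its selection $x\mapsto V\operatorname{sgn}(V^*x)$. Since $V^*x_{N+1}\in E_N$, the result follows from (3.5). □

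**Remark 3.6.** Separability cannot be dropped from Theorems 3.1 and 3.2. Repeat the construction with $E=\mathbb R^{2N}$, $b=0$ and the classical example $F_0=\partial(\max_ix_i)$, answering with coordinate vectors. Here $J_{F_0}0=-(1,\dots,1)/(2N)$. Its distance from the span of any $N$ coordinate vectors is at least $1/(2\sqrt N)$.

Finally, we test (1.3) on the simplest LASSO problem. Its solution is the resolvent of $\partial|\cdot|$ at $b$, which (3.4) computes with exponentially small error.

**Theorem 3.7.** *Let $0<\alpha_k\le1$ and $0\le\alpha_k\theta_k<3/4$ for $1\le k\le N$. On $H=\mathbb R$, run (1.3) with*

$$Kx=\tfrac14(x-b),\qquad F=\tfrac14\partial|\cdot|,\qquad u=0,\qquad x_1=1,$$

*and any rule for selecting $\chi_k$. For some $b\in[0,2]$, the distance from $x_{N+1}$ to the solution $(b-1)_+$ is at least $1/(12N)$.*

The parameters may depend on $N$. Their range includes all the choices used in the experiments of [1].

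*Proof.* Put

$$\nu_k=1-\frac{\alpha_k}4-\alpha_k\theta_k\in(0,1),\qquad P_k=\prod_{j=k}^N\nu_j,\qquad\pi_k=\frac{\alpha_k}4P_{k+1},\qquad S_k=\sum_{j<k}\pi_j,$$

with $P_{N+1}=1$. Then $0<\pi_k\le1/4$. Also $\pi_k\le P_{k+1}-P_k$, so $S_{N+1}\le1$. Writing $\sigma_j=4\chi_j\in[-1,1]$, we obtain from (1.3)

$$P_kx_k=P_1+\sum_{j<k}\pi_j(b-\sigma_j). \tag{3.6}$$

Suppose that the error is less than $\varepsilon=1/(12N)$ for every $b\in[0,2]$. For $b=1$ and $b=2$, all iterates are positive by (3.6). These two cases give $P_1<\varepsilon$ and $P_1+S_{N+1}>1-\varepsilon$. Hence $S_{N+1}>5/6$.

The first partial sum that reaches $1/4$ is less than $1/2$. Consequently there is an index $k\le N$ with $S_k\ge1/4$ and $\pi_k>1/(3N)$. Choose $\eta$ slightly larger than $P_1/S_k$, so that

$$\eta<4\varepsilon,\qquad\eta S_{k-1}<P_1<\eta S_k.$$

Take $b=1-\eta$, for which the solution is $0$. By (3.6), $x_1,\dots,x_{k-1}>0>x_k$, so $\sigma_k=-1$. Since $b-\sigma_j\ge-\eta$ for every $j$,

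$$x_{N+1}\ge P_1-\eta S_{N+1}+2\pi_k>\frac2{3N}-4\varepsilon=4\varepsilon.$$

This is a contradiction. □

## 4. Applications

In this section, $K$ is monotone and $L$-Lipschitz, $F$ is separable and bounded, and $\Omega=(K+F)^{-1}0\ne\emptyset$. These are the assumptions of [1] on the operators, together with separability. Fix $u\in H$ and positive numbers $D,M,\lambda$ such that

$$\operatorname{dist}(u,\Omega)\le D,\qquad K\text{ and }F\text{ are bounded by }M\text{ on }B(u,5D),\qquad\lambda L\le\frac12,\qquad\ell:=\lambda M\le\frac D{69}.$$

Such numbers always exist, and $\lambda$ is the only one that enters the algorithms. Put $x^*=P_\Omega u$ and $n_k=\lceil3\log_2(k+2)\rceil$.

Let $R_k(b)$ be the result of $n_k$ cycles of (3.1) for the operator $\lambda F$. By Theorem 3.1,

$$\|R_k(b)-J_{\lambda F}b\|\le\ell(k+2)^{-3}\qquad\text{for }b\in B(u,4D). \tag{4.1}$$

The cost is $O(\log^4(k+2))$ evaluations. If $F$ is bounded by $M$ on all of $H$, we may instead use (3.4) with $n=n_k+2$. Then (4.1) holds at a cost of $O(\log(k+2))$. All implied constants below are absolute.

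### 4.1. Application to monotone inclusions

We insert $R_k$ into Halpern's iteration. Halpern's iteration with approximate resolvents was used for Lipschitz operators by Diakonikolas [10].

**Theorem 4.1.** *Under the assumptions of this section, let $x_0=u$ and*

$$\begin{cases}
v_{k,0}=x_k,\\
v_{k,i+1}=R_k(x_k-\lambda Kv_{k,i}),&0\le i<n_k,\\
x_{k+1}=\frac1{k+2}u+\frac{k+1}{k+2}v_{k,n_k}.
\end{cases}$$

*Then $x_k\to P_\Omega u$ strongly, and*

$$\|x_k-J_{\lambda(K+F)}x_k\|\le\frac{3D}{k+1}.$$

*With a total of $N\ge2$ evaluations of $K$ and $F$, the last completed iterate has residual $O(DN^{-1}\log^5N)$. If $F$ is bounded by $M$ on $H$ and (3.4) is used, the residual is $O(DN^{-1}\log^2N)$.*

*Proof.* The operator $K+F$ is maximal monotone. Let $T=J_{\lambda(K+F)}$, and let $\bar x_k$ be as in Lemma 2.4. Nonexpansiveness gives $\|\bar x_k-x^*\|\le D$. We prove by induction that

$$(k+1)\|x_k-\bar x_k\|\le D\sum_{j=2}^{k+1}j^{-2}<D. \tag{4.2}$$

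This is clear for $k=0$. If it holds for $k$, then $x_k\in B(u,3D)$, and

$$\|x_k-Tx_k\|\le\lambda\operatorname{dist}\big(0,(K+F)x_k\big)\le2\ell.$$

The point $Tx_k$ is the fixed point of the $\frac12$-contraction $v\mapsto J_{\lambda F}(x_k-\lambda Kv)$. Put $\varepsilon_i=\|v_{k,i}-Tx_k\|$. If $\varepsilon_i\le2\ell$, then $v_{k,i}$ and $x_k-\lambda Kv_{k,i}$ lie in $B(u,4D)$, and (4.1) gives

$$\varepsilon_{i+1}\le\tfrac12\varepsilon_i+\ell(k+2)^{-3}\le2\ell.$$

This recursion therefore holds for every $i$, and $\varepsilon_{n_k}\le4\ell(k+2)^{-3}\le D(k+2)^{-3}$. It follows that

$$(k+2)\|x_{k+1}-\bar x_{k+1}\|\le(k+1)\|x_k-\bar x_k\|+D(k+2)^{-2},$$

which proves (4.2).

Strong convergence and the residual bound follow from (4.2), Lemma 2.4 and the nonexpansiveness of $I-T$. Computing $x_k$ takes $O(k\log^5(k+2))$ evaluations with (3.1), and $O(k\log^2(k+2))$ with (3.4). □

### 4.2. Application to convex minimization and signal recovery

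Suppose now that $K=\nabla\varphi$ and $F=\partial h$, where $\varphi,h:H\to\mathbb R$ are continuous and convex, and put $\Phi=\varphi+h$. This includes the LASSO model of [1]. It also includes least squares in $\mathbb R^d$ with any finite convex penalty that is separable in some orthonormal basis.

We insert $R_k$ into the accelerated method of Beck and Teboulle [4]. The stability of that method under small errors is known [16]. We include a proof because we also need to locate the evaluation points.

**Theorem 4.2.** *Under the assumptions of this section, let $x_0=s_1=u$ and, for $k\ge1$,*

$$x_k=R_k\big(s_k-\lambda\nabla\varphi(s_k)\big),\qquad s_{k+1}=x_k+\frac{k-1}{k+2}(x_k-x_{k-1}).$$

*Then, for $k\ge1$,*

$$\Phi(x_k)-\min\Phi\le\frac{9D^2}{\lambda(k+1)^2}.$$

*In terms of the total number $N$ of gradient and subgradient evaluations, the error is $O(\lambda^{-1}D^2N^{-2}\log^8N)$. If $h$ is $M$-Lipschitz on $H$ and (3.4) is used, it is $O(\lambda^{-1}D^2N^{-2}\log^2N)$.*

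*Proof.* Put $\bar x_0=u$, $\bar x_k=J_{\lambda F}(s_k-\lambda Ks_k)$ and $e_k=x_k-\bar x_k$. For $k\ge1$, let $t_k=(k+1)/2$ and

$$v_k=t_k\bar x_k-(t_k-1)\bar x_{k-1},\qquad\mathcal E_k=2\lambda t_k^2\big(\Phi(\bar x_k)-\Phi(x^*)\big)+\|v_k-x^*\|^2.$$

Apply Lemma 2.5 with $x=(1-1/t_k)\bar x_{k-1}+x^*/t_k$, multiply by $t_k^2$ and use convexity. This gives

$$\mathcal E_k\le2\lambda t_k(t_k-1)\big(\Phi(\bar x_{k-1})-\Phi(x^*)\big)+\|t_ks_k-(t_k-1)\bar x_{k-1}-x^*\|^2. \tag{4.3}$$

In particular, $\mathcal E_1\le D^2$. The definition of $s_{k+1}$ gives

$$t_{k+1}s_{k+1}-(t_{k+1}-1)\bar x_k=v_k+\eta_k,\qquad\eta_k=\big(k+\tfrac12\big)e_k-\tfrac{k-1}2e_{k-1}.$$

Since $t_{k+1}(t_{k+1}-1)\le t_k^2$, inequality (4.3) implies $\sqrt{\mathcal E_{k+1}}\le\sqrt{\mathcal E_k}+\|\eta_k\|$.

Suppose that $s_1,\dots,s_k\in B(u,3D)$. By (4.1), $\|e_j\|\le\ell(j+2)^{-3}$ and $\|\eta_j\|\le2\ell(j+1)^{-2}$ for $1\le j\le k$. Hence

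$$\sqrt{\mathcal E_j}+\|\eta_j\|\le D+2\ell\le2D\qquad(1\le j\le k).$$

Each $\bar x_j$ is a convex combination of $\bar x_{j-1}$ and $v_j$, and $s_{k+1}$ is a convex combination of $\bar x_k$ and $v_k+\eta_k$. All these points therefore lie in $B(x^*,2D)\subset B(u,3D)$. By induction, the estimates hold for every $k$.

Thus $\Phi(\bar x_k)-\Phi(x^*)\le8D^2/(\lambda(k+1)^2)$. Since $\Phi$ is $2M$-Lipschitz on $B(u,5D)$, passing from $\bar x_k$ to $x_k$ adds at most $2M\ell(k+2)^{-3}\le D^2/(\lambda(k+1)^2)$. Finally, computing $x_k$ takes $O(k\log^4(k+2))$ evaluations with (3.1), and $O(k\log(k+2))$ with (3.4). □

**Remark 4.3.** The powers of $N$ in Theorems 4.1 and 4.2 cannot be improved. In sufficiently high dimension, every deterministic method with $N$ evaluations is subject to the following bounds, where $c>0$ is an absolute constant and $x$ is the output.

(i) There is an affine monotone $L$-Lipschitz operator $K$, with a zero in $B(u,D)$, such that $\|Kx\|\ge cLD/N$ [14, 20].

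(ii) There is a convex quadratic function, with $L$-Lipschitz gradient and a minimizer in $B(u,D)$, whose value at $x$ exceeds its minimum by at least $cLD^2/N^2$ [14, 15].

In both cases one may take $F=0$, $M=6LD$ and $\lambda=1/(414L)$. Since $\|Kx\|\le(L+1/\lambda)\|x-J_{\lambda K}x\|$, statement (i) applies to the residual in Theorem 4.1.

The gradient of a convex quadratic is itself separable, so (ii) also applies with $\varphi=0$ and $h$ quadratic. Thus, up to logarithms, quadratics are already the hardest separable convex functions with a given subgradient bound on $B(u,5D)$.

## 5. Conclusion

For a bounded separable operator $F$, doing without the resolvent in (1.1) costs at most logarithmic factors in the worst-case rate. This holds for processes that, like (1.3), use arbitrary selections and coefficients fixed in advance, and that have no access to the coordinates in which $F$ separates.

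For operators with bounded range, the deterministic dimension-free cost of one resolvent has exact order $\log(1/\varepsilon)$. Under the local bound of Theorem 3.1, it lies between the orders $\log(1/\varepsilon)$ and $\log^4(1/\varepsilon)$, and we have not determined the exact power. The results count evaluations in exact arithmetic. The constants in (3.1) and the coefficients in (3.4) are large, and no claim is made about practical performance.
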